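\documentclass[a4paper,11pt,oneside]{article}

\usepackage[english]{babel}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=60pt]{geometry}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\NB}{\mathrm{NB}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{center}
{\Large \bfseries Minimax Bounds for the Share of Split Transactions \\ in a Semiparametric Zero-Inflated Duration Model}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent
\textbf{Abstract:}
The zero-inflated autoregressive conditional duration model infers the share of split transactions from the negative binomial shape of positive durations. We determine how well this share can be estimated when the shape is only approximately right. We consider the score-driven model with time-varying scale, under an explicit stability condition, and multiply its gamma mixing density by an unknown analytic factor close to one. Up to logarithmic factors, the minimax error is $n^{-1/2}+(\delta/n^{a})^{1/(a+\alpha)}$, where $n$ is the sample size, $a>0$ the score coefficient, $\alpha$ the dispersion, and $\delta\in[e^{-n},1]$ the tick length relative to the long-run scale. The lower bound comes from an explicit alternative to the exact parametric model. The upper bound requires knowledge of neither the coefficients nor the score function. At a fixed tick length, the parametric exponent $1/2$ thus survives if and only if $a\ge\alpha$. Published estimates of $a$ and of the average $\alpha$ give exponents between $0.015$ and $0.043$. In the nonparametric term, one decimal place of precision is worth a factor $10^{1/a}$ in the sample size.
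\\

\noindent
\textbf{Keywords:}
Trade Durations, Split Transactions, Zero Inflation, Score-Driven Model, Poisson Mixture, Minimax Lower Bound.
\\

\noindent
\textbf{JEL Codes:}
C14, C22, C41, C58.

\section{Introduction}
\label{sec:intro}

A trade duration recorded as zero has two possible origins. A large order may have been split into several executions, or two unrelated trades may have occurred within one tick of the clock. \cite{BHT} separate the two by the zero-inflated autoregressive conditional duration (ZIACD) model. A duration comes from a split with probability $\pi$. Otherwise it is negative binomial with dispersion $\alpha$ and a score-driven scale. For static $\alpha$ and $\pi$, they give conditions under which maximum likelihood is $\sqrt n$-consistent and asymptotically normal. With all three parameters time-varying and durations rounded to centiseconds, they attribute 92 to 98 percent of the zeros of six stocks to splits.

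This attribution is an extrapolation, as the number of zeros among unrelated trades is read from the distribution of positive values. \cite{BHT} also report small but systematic deviations of the data from the fitted distribution. We therefore ask how far their $\sqrt n$ rate can be extended beyond the exact negative binomial family. The dynamics give some grounds for hope. When the scale is large, unrelated trades rarely fall within one tick, so the frequency of zeros is close to $\pi$ whatever the shape of the distribution.

We answer the question up to logarithmic factors for the model with time-varying scale. The negative binomial distribution is a Poisson mixture with a gamma mixing density. We multiply this density by an unknown analytic factor close to one, and drive the scale by the score of the resulting distribution. Let $a>0$ be the score coefficient, and let $\delta\in[e^{-n},1]$ be the tick length divided by the long-run scale, at which the recursion starts. Under an explicit stability condition, the best possible error for $\pi$ is
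\begin{equation}
\label{eq:rate}
r_n=\frac{1}{\sqrt n}+\tau_n,\qquad \tau_n=\left(\frac{\delta}{n^{a}}\right)^{1/(a+\alpha)}.
\end{equation}
The lower bound holds even when the dispersion and all dynamic coefficients are known, and it loses no logarithm when $\alpha\ge1$. The upper bound is attained by one estimator that adapts to all parameters over a compact set.

At a fixed tick length, the rate changes character at $a=\alpha$. For $a<\alpha$, it is $n^{-a/(a+\alpha)}$. Parametric confidence intervals for $\pi$ then have coverage tending to zero along alternatives that no specification test can detect. The published estimates lie deep in this region. Formula \eqref{eq:rate} also gives the cost of a coarse tick. \cite{BHT} find that dropping a decimal place improves the fit of their model. For the term $\tau_n$, a tenfold longer tick has the same effect as dividing the sample size by $10^{1/a}$.

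Section \ref{sec:lit} reviews related work. Section \ref{sec:model} defines the model and constructs the example behind the lower bound. Section \ref{sec:theory} states the results, and Section \ref{sec:emp} evaluates the exponents at published estimates. Section \ref{sec:disc} discusses limitations, and Section \ref{sec:concl} concludes. All proofs are in Technical Appendices \ref{app:aux} and \ref{app:proofs}.

\section{Literature Review}
\label{sec:lit}

Our problem connects dynamic models for durations with the estimation of mixing distributions.

\subsection{Duration Models and Score Dynamics}

The ACD model is due to \cite{Engle1998}, and score-driven dynamics are due to \cite{Creal2013} and \cite{Harvey2013}. \cite{Blasques2022} developed the parametric likelihood theory on which \cite{BHT} build. \cite{Christou2014} used the mixed Poisson representation for inference in negative binomial time series. \cite{Drost2004} studied efficient estimation of the dynamic coefficients of duration models with an unknown innovation distribution. \cite{Blasques2016} drove volatility by the score of an unknown density, while \cite{Blasques2023} allowed the updating function to differ from the true score. We treat both kinds of dynamics. Recently, \cite{Holy2026} showed by simulation that ignoring heaping at integer durations biases score-driven duration models. None of these papers gives a lower bound for the split probability.

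\subsection{Mixtures and Identification at Infinity}

It is known that the behavior of a Poisson mixture at zero is hard to recover. For independent counts with an unrestricted mixing distribution, \cite{Mao2007} showed that confidence intervals for the odds of an unobserved zero must be one-sided. \cite{Hengartner1997} obtained logarithmic minimax rates for the mixing density at a fixed exposure, and \cite{Fathallah2026} obtained polynomial rates when a common known exposure grows with $n$. \cite{Ali2026} studied a latent proportion in bivariate Poisson mixtures with intensities bounded away from zero. \cite{Gugushvili2011} gave rates for an atom in additive deconvolution. Matching moments, as our example does, is a standard device in this literature.

The split probability is identified at infinity in the sense of \cite{Chamberlain1986}. \cite{Khan2010} showed that rates for such parameters depend on relative tail thickness, and \cite{Escanciano2020} gave general criteria for irregular identification under nonparametric heterogeneity. The closest analogue is the cure fraction in survival analysis (see \citealp{Maller2024}), with our scale in the role of the censoring time.

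In these problems, the exposure, covariate, or censoring time is exogenous. Here the scale is generated by the durations themselves through a score that depends on the unknown distribution. It is therefore unobserved, and any change of the distribution changes its whole path. To our knowledge, no minimax rate has been available for zero inflation in such a model.

\section{Semiparametric ZIACD Model}
\label{sec:model}

We observe durations $X_1,\dots,X_n\in\mathbb N_0$ measured in ticks, and we write $\F_i=\sigma(X_1,\dots,X_i)$. Throughout, $\gamma=1/\alpha$.

\subsection{Mixed Poisson Distribution}

Let $\Poi(x;\lambda)$ be the Poisson probability mass function. Given a split probability $\pi$, a density $g$ on $(0,\infty)$, and a scale $\mu=e^f$, define
\begin{equation}
\label{eq:pmf}
p(x|f)=\pi\one\{x=0\}+(1-\pi)\int_0^\infty \Poi(x;\mu u)\,g(u)\,du .
\end{equation}
Thus $X$ is Poisson with mean $\mu U$, where $U=0$ for a split and $U$ has density $g$ otherwise. For the gamma density $g_\alpha(u)=\gamma^\gamma u^{\gamma-1}e^{-\gamma u}/\Gamma(\gamma)$, the integral is the negative binomial probability $\NB(x;\mu)$ with mean $\mu$ and dispersion $\alpha$. In this case we write $p^0$ for $p$. Note that $\NB(x;0)=\one\{x=0\}$.

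For $0<\eta\le1/6$, let $\Psi_\eta$ be the set of functions $\psi$ that are holomorphic on $\{\operatorname{Re}u>0\}$, real on $(0,\infty)$, and bounded by $\eta$ in absolute value. We consider the mixing densities
\begin{equation}
\label{eq:g}
g(u)=\frac{g_\alpha(u)(1+\psi(u))}{\int_0^\infty g_\alpha(v)(1+\psi(v))\,dv},\qquad \psi\in\Psi_\eta .
\end{equation}
They satisfy $|g/g_\alpha-1|\le 2\eta/(1-\eta)\le3\eta\le1/2$. The class is deliberately small, since a lower bound for it applies to every larger class. In particular, it does not allow the atom to be replaced by a spike of the density next to zero.

\subsection{Score-Driven Dynamics and Tick Length}

Let $s(x,f)=\partial\ln p(x|f)/\partial f$. Given $\F_{i-1}$, the duration $X_i$ has distribution $p(\cdot|f_i)$, where
\begin{equation}
\label{eq:rec}
f_1=\omega,\qquad f_{i+1}=\phi(X_i,f_i),\qquad \phi(x,f)=\omega+b(f-\omega)+a\,s(x,f).
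\end{equation}
We write $\mu_i=e^{f_i}$. The usual intercept is $c=(1-b)\omega$. The long-run scale is $e^\omega$ ticks, so the relative tick length is
\[
\delta=e^{-\omega}.
\]
A \emph{model} is a triple $\xi=(\theta,\omega,\psi)$ with $\omega\ge0$, $\psi\in\Psi_{1/6}$, and
\[
\theta=(\alpha,\pi,b,a)\in\Theta_\infty=(0,\infty)\times(0,1)\times[0,1)\times(0,\infty).
\]
The law of $(X_1,\dots,X_n)$ is denoted by $\Prob^n_\xi$. For $\psi=0$, we recover the ZIACD model with time-varying scale of \citet[Section 4]{BHT}, whose score we denote by $s^0$.

The share of zeros caused by splits is $\pi$ divided by the observed frequency of zeros. This frequency lies in $[\pi/2,1]$ except with exponentially small probability. The share and $\pi$ therefore have the same rates in probability, and we state all results for $\pi$.

\subsection{An Example with Additional Split Transactions}
\label{sec:example}

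Fix a ZIACD model. Let $K=\lfloor1/a\rfloor+2$, $0<h\le1/K$, and $0<\zeta\le 2^{-K}(1-\pi)\eta$. We add to $p^0$ a finite difference of negative binomial distributions,
\begin{equation}
\label{eq:example}
p_1(x|f)=p^0(x|f)+\zeta h^\gamma D(x,h\mu),\qquad D(x,t)=\sum_{j=0}^K(-1)^j\binom Kj\NB(x;jt).
\end{equation}
The term $j=0$ is a point mass at zero. For $j\ge1$, the distribution $\NB(\cdot;jh\mu)$ is the Poisson mixture at scale $\mu$ with mixing density $g_\alpha(u/(jh))/(jh)$. The mixing measure of $p_1$ therefore has the atom
\[
\pi_1=\pi+\zeta h^\gamma
\]
and, on $(0,\infty)$, the density $(1-\pi)g_\alpha(1+\psi_1)$, where
\[
\psi_1(u)=\frac{\zeta}{1-\pi}\sum_{j=1}^K(-1)^j\binom Kj j^{-\gamma}\exp\Big(-\gamma u\Big(\frac1{jh}-1\Big)\Big).
\]
Since $jh\le1$, we have $\psi_1\in\Psi_\eta$. The total mass is one because the coefficients in $D$ sum to zero. Hence $p_1$ has the form \eqref{eq:pmf}--\eqref{eq:g} with parameters $\pi_1$ and $\psi_1$. It has more splits than $p^0$, yet at every scale it has the same first $K-1$ moments.

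\section{Estimation of the Split Probability}
\label{sec:theory}

The rate \eqref{eq:rate} has a simple explanation. At scales below $T$, values of $U$ well below $1/T$ look like splits. Their probability is of order $T^{-1/\alpha}$. The score has an exponential right tail with unit rate, so the scale exceeds $T$ with probability roughly $(\delta T)^{-1/a}$. These small values of $U$ thus leave a trace in the data only if $n(\delta T)^{-1/a}T^{-1/\alpha}\gtrsim1$. At equality, $T^{-1/\alpha}=\tau_n$.

Below, $\TV$ is the total variation distance and $H^2(p,\tilde p)=\sum_x(\sqrt{p(x)}-\sqrt{\tilde p(x)})^2$. We set $\nu=0$ if $\alpha\ge1$ and $\nu=1/\alpha$ if $\alpha<1$.

\subsection{Filter Stability}

Two models with different mixing densities follow different recursions. We control the discrepancy under the condition
\begin{equation}
\label{eq:S}
b^2+\frac{5a(1-\pi)}{4\alpha}\left(a+\frac a\alpha-b\right)<1. \tag{S}
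\end{equation}
It holds whenever $a+a/\alpha\le b$, however close $b$ is to one. For any $a$, $\alpha$, and $b$, it also holds when $\pi$ is close enough to one, so it admits both $a<\alpha$ and $a\ge\alpha$. The invertibility conditions of \citet[Proposition 1]{BHT} require $a+a/\alpha<4(1-b)$. For $b\ge4/5$, they therefore imply \eqref{eq:S}.

\begin{proposition}[Comparison of two models]
\label{prop:compare}
Let $\Theta\subset\Theta_\infty$ be a compact set on which \eqref{eq:S} holds. There are $\eta\in(0,1/6]$ and $C<\infty$ with the following property. If two models $\xi$ and $\tilde\xi$ have $\theta,\tilde\theta\in\Theta$, $|\theta-\tilde\theta|\le\eta$, and $\psi,\tilde\psi\in\Psi_\eta$, then $\TV(\Prob^n_\xi,\Prob^n_{\tilde\xi})^2\le C\mathcal E$ for all $n$, where
\[
\mathcal E=(\omega-\tilde\omega)^2+\sum_{i=1}^n\E_\xi\Big[e_i^2+H^2\big(p(\cdot|f_i),\tilde p(\cdot|f_i)\big)\Big],\qquad e_i=\tilde\phi(X_i,f_i)-\phi(X_i,f_i).
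\]
\end{proposition}

Only the path $f_i$ of the first model appears in $\mathcal E$. The last step of the proof is a discrete-time form of the Hellinger process bounds in \citet[Chapter V]{Jacod2003}.

\subsection{Lower Bound}

\begin{theorem}[Lower bound]
\label{thm:lower}
Let $\theta\in\Theta_\infty$ satisfy \eqref{eq:S}, and let $\eta\in(0,1/6]$ and $\varepsilon\in(0,1/2]$. There is $\kappa=\kappa(\theta,\eta,\varepsilon)>0$ such that the following holds for all $n\ge3$ and $\omega\ge0$. Let $\xi_0=(\theta,\omega,0)$ be the ZIACD model. There is a model $\xi_1$ with the same $\alpha$, $b$, $a$, $\omega$, with $\psi_1\in\Psi_\eta$, and with split probability $\pi_1$, such that
\[
\TV(\Prob^n_{\xi_0},\Prob^n_{\xi_1})\le\varepsilon\qquad\text{and}\qquad \frac{\kappa\,r_n}{(\ln n)^\nu}\le\pi_1-\pi\le\varepsilon .
\]
Consequently, every estimator $\hat\pi$ satisfies
\[
\max\big\{\E_{\xi_0}|\hat\pi-\pi|,\ \E_{\xi_1}|\hat\pi-\pi_1|\big\}\ge\frac{\kappa\,r_n}{4(\ln n)^\nu}.
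\]
\end{theorem}

As one of the two models is exactly ZIACD, the bound also restricts inference when the parametric model is true.

\begin{corollary}[Tests and confidence intervals]
\label{cor}
Fix a ZIACD model $\xi_0$ satisfying \eqref{eq:S} and $a<\alpha$. There are models $\xi_n$ with the same $\alpha$, $b$, $a$, $\omega$, with $\sup|\psi_n|\to0$, and with $\pi_n-\pi\ge n^{-a/(a+\alpha)}(\ln n)^{-\nu-2}$ for large $n$, such that:
\begin{itemize}
\item[(i)] The rejection probabilities of any sequence of tests under $\xi_0$ and $\xi_n$ differ by $o(1)$.
\item[(ii)] If the endpoints of an interval are $\pi+O_{\Prob}(n^{-1/2})$ under $\xi_0$, its coverage under $\xi_n$ tends to zero.
\item[(iii)] If an interval has coverage at least $1-\varepsilon$ under both $\xi_0$ and $\xi_n$, then under $\xi_0$ its length is at least $\pi_n-\pi$ with probability at least $1-2\varepsilon-o(1)$.
\end{itemize}
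\end{corollary}

Part (ii) covers the Wald interval wherever the asymptotic normality result of \cite{BHT} applies.

\subsection{Upper Bound}

The exponents in Theorem \ref{thm:lower} cannot be improved.

\begin{theorem}[Adaptive upper bound]
\label{thm:upper}
Let $\Theta\subset\Theta_\infty$ be a compact set on which \eqref{eq:S} holds. There are $\eta\in(0,1/6]$, $B<\infty$, and estimators $\hat\pi_n$, all depending only on $\Theta$, such that
\[
\E_\xi|\hat\pi_n-\pi|\le r_n(\ln n)^B
\]
for all $n\ge3$ and all $\xi\in\Theta\times[0,n]\times\Psi_\eta$. Here $r_n$ is evaluated at the true $a$, $\alpha$, and $\delta$.
\end{theorem}

The estimator maximizes the likelihood over a finite set of models. As is usual for sieves (see \citealp{Wong1995}), the fitted conditional distributions are then close to the true ones in cumulative Hellinger distance. We convert this distance into an error for $\pi$, in the spirit of \cite{Donoho1991}, by comparing the two models at one well-chosen time for each dyadic level of the scale.

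\subsection{Known Filter}
\label{sec:known}

Analyticity and condition \eqref{eq:S} serve only to control the unknown recursion. To see this, consider the \emph{known-filter model}. In it, \eqref{eq:rec} uses the ZIACD score $s^0$ with known coefficients $\theta_0=(\alpha,\pi_0,b,a)\in\Theta_\infty$ and $\omega\ge0$. The durations follow \eqref{eq:pmf} with an unknown $\pi\in[0,(1+\pi_0)/2]$ and an unknown measurable density satisfying $1/2\le g/g_\alpha\le3/2$.

The scales $\mu_i$ are now observable, and $\E[(1-t/\mu_i)^{X_i}|\F_{i-1}]=\E e^{-tU}$ for $0<t\le\mu_i$, with $0^0=1$. The right-hand side decreases to $\pi$ as $t\to\infty$. Put
\[
t_j=\frac{2^{j-1}}{\delta},\qquad I_j=\{i\le n:\mu_i\ge2t_j\},\qquad \hat L_j(t)=\frac1{|I_j|}\sum_{i\in I_j}\Big(1-\frac t{\mu_i}\Big)^{X_i},
\]
and define
\begin{equation}
\label{eq:km}
\check\pi_n=\max\bigg\{0,\ \hat L_0(t_0)-\sum_{j\ge0:\ I_j\ne\emptyset}\big(\hat L_j(t_j)-\hat L_j(2t_j)\big)\bigg\}.
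\end{equation}
As in \cite{Kaplan1958}, each decrement is estimated from the observations that can reveal it. There is no tuning parameter.

\begin{theorem}[Known filter]
\label{thm:known}
In the known-filter model, with or without \eqref{eq:S}, there are $\kappa>0$ and $B<\infty$ depending only on $\theta_0$ such that, for all $n\ge3$ and $\omega\ge0$,
\[
\frac{\kappa\,r_n}{(\ln n)^\nu}\le\inf_{\hat\pi}\sup_{\pi,g}\E|\hat\pi-\pi|\le\sup_{\pi,g}\E|\check\pi_n-\pi|\le r_n(\ln n)^B .
\]
\end{theorem}

\section{Empirical Implications}
\label{sec:emp}

Table \ref{tab} evaluates the exponents at the estimates of \cite{BHT}. Their fitted model has time-varying dispersion and zero inflation. We use the reported mean dispersion, so the table describes models with time-varying scale calibrated to their estimates. All six satisfy $a+a/\alpha\le b$, and hence \eqref{eq:S}. They also have $\alpha>1$, so the lower bound holds without a logarithmic loss.

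\begin{table}[ht]
\begin{center}
\caption{Estimates of \cite{BHT} and the implied exponents in $\tau_n$.}
\label{tab}
\footnotesize
\begin{tabular}{lrrrrrr}
\toprule
 & INGA & ASML & MCD & IBM & CSCO & MSFT \\
\midrule
Score coefficient $a$ & 0.1094 & 0.0894 & 0.0325 & 0.0324 & 0.0516 & 0.0322 \\
Mean dispersion $\alpha$ & 2.45 & 2.35 & 2.17 & 2.02 & 2.26 & 1.70 \\
\midrule
Sample size exponent $a/(a+\alpha)$ & 0.043 & 0.037 & 0.015 & 0.016 & 0.022 & 0.019 \\
Tick length exponent $1/(a+\alpha)$ & 0.39 & 0.41 & 0.45 & 0.49 & 0.43 & 0.58 \\
Ratio of the exponents $1/a$ & 9.1 & 11.2 & 30.7 & 30.8 & 19.4 & 31.1 \\
\bottomrule
\end{tabular}
\end{center}
\end{table}

The term $\tau_n$ barely responds to the sample size, whereas it falls roughly with the square root of the tick length. It is at most $n^{-1/2}$ exactly when $\delta\le n^{-(\alpha-a)/2}$. For these stocks, the tick would have to shrink roughly like $1/n$ to restore the parametric rate.

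\section{Discussion}
\label{sec:disc}

\subsection{Meaning of the Tick Length}

We model a change of precision by a shift of $\omega$ within the same family of distributions. This corresponds to fitting the model anew at each precision. We do not claim that rounding a sample from one member of the family yields another member. Moreover, a shorter tick helps only as long as splits are still recorded as zeros. \cite{BHT} round their data because split executions can be several milliseconds apart. The speed of execution thus bounds the usable tick length from below, and our results describe the accuracy available at that tick length.

\subsection{Scope of the Bounds}

Our results concern rates. We have not evaluated the constants, and those in our proofs deteriorate as $b\to1$. Table \ref{tab} therefore gives no numerical error bars and does not show that the reported shares of 92 to 98 percent are wrong. The bounds do show that small parametric standard errors for such shares rest on the exact gamma form of the mixing density. The precise logarithmic factor, the regime $b\to1$, and time-varying $\alpha$ and $\pi$ remain open.

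\section{Conclusion}
\label{sec:concl}

We study the split probability in a small nonparametric neighborhood of the ZIACD model with time-varying scale, and obtain three results.
\begin{enumerate}
\item Under condition \eqref{eq:S}, an explicit score-driven alternative shows that no estimator has a smaller order of error than $n^{-1/2}+(\delta/n^a)^{1/(a+\alpha)}$, up to a logarithmic factor that is absent for $\alpha\ge1$. At a fixed tick length and for $a<\alpha$, the $\sqrt n$ rate does not extend to any such neighborhood.
\item Under the same condition and for sufficiently small analytic perturbations, this rate is attained up to logarithmic factors without knowledge of the coefficients or the score function.
\item When the filter is known, a closed-form estimator attains the same rate up to logarithmic factors. This requires neither \eqref{eq:S} nor smoothness of the perturbation.
\end{enumerate}

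\appendix

\section{Properties of the Score and the Scale}
\label{app:aux}

In both appendices, $\theta$ ranges over a compact subset of $\Theta_\infty$, which we enclose in a compact box in $\Theta_\infty$. The constant $C$ may change from line to line. Both $C$ and the threshold implied by ``large $n$'' depend only on this set, and never on $\omega$, $\psi$, $\eta$, $x$, or $f$. A dot denotes the derivative in $f$, and $\Gamma_k$ is a gamma variable with shape $k$ and unit rate. We write $\NB_0=\NB(0;\mu)=(1+\alpha\mu)^{-\gamma}$ and
\[
q=\frac{\mu}{1+\alpha\mu}<\gamma,\qquad z=\frac{x}{1+\alpha\mu},\qquad w=\frac{(1-\pi)\NB(x;\mu)}{p^0(x|f)},
\]
so that $w=1$ for $x\ge1$. Differentiation gives $\dot q=q(1-\alpha q)$, $\dot z=-\alpha qz$, $\dot w=-w(1-w)q$, and
\begin{equation}
\label{eq:score}
s^0=z-wq,\qquad \dot s^0=-wq\,\frac{1+\alpha x}{1+\alpha\mu}+w(1-w)q^2 .
\end{equation}
For $0\le\lambda<1$, we have $e^{\lambda/(1+\alpha\mu)}\le(1+1/(\alpha\mu))^\lambda\le1+\lambda/(\alpha\mu)$. The negative binomial generating function is $t\mapsto(1-\alpha\mu(t-1))^{-\gamma}$, and so
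\begin{equation}
\label{eq:mgf}
\sum_x\NB(x;\mu)e^{\lambda z}\le(1-\lambda)^{-\gamma}.
\end{equation}

\begin{lemma}[Score]
\label{lem:score}
Let $\psi\in\Psi_\eta$ with $\eta\le1/6$. Then:
\begin{itemize}
\item[(i)] $|p/p^0-1|\le3\eta$, $\ |s-s^0|+|\dot s-\dot s^0|\le C\eta$, and $|s-z|\le C$.
\item[(ii)] The function $\dot s^0$ and its first derivatives in $f$, $\alpha$, and $\pi$ are bounded in absolute value by $C(1+z)$.
\item[(iii)] $\sum_xp(x|f)e^{z/2}\le C$ and $H(p(\cdot|f),p(\cdot|f'))\le C|f-f'|$.
\item[(iv)] On a compact set where \eqref{eq:S} holds, $\sum_xp^0(x|f)(b+a\dot s^0)^2\le\chi_0^2$ for a constant $\chi_0<1$.
\end{itemize}
\end{lemma}

\noindent\textit{Proof of Lemma \ref{lem:score}:}

(i) The function $\bar\psi=g/g_\alpha-1$ extends holomorphically to the right half-plane, where $|\bar\psi|\le3\eta$. By the conjugacy of the gamma and Poisson distributions, $p=p^0(1+\rho)$ with
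\[
\rho(x,f)=w\,\E\,\bar\psi\big(\exp(\ln\Gamma_{x+\gamma}-\ln(\mu+\gamma))\big).
\]
The function $v\mapsto\bar\psi(e^v)$ is holomorphic on a neighborhood of the strip $|\operatorname{Im}v|\le1$. By Cauchy's inequalities, its first two derivatives on the real line are bounded by $6\eta$. The first two derivatives of $w$ and of $\ln(\mu+\gamma)$ in $f$ are bounded. Hence $|\rho|\le3\eta\le1/2$ and $|\dot\rho|+|\ddot\rho|\le C\eta$. The claims follow from $s=s^0+\dot\rho/(1+\rho)$ and \eqref{eq:score}.

(ii) Since $(1+\alpha x)/(1+\alpha\mu)=1-\alpha q+\alpha z$, the function $\dot s^0$ is a polynomial in $(\alpha,q,w,z)$ that is affine in $z$. The derivatives in $f$ are listed above, and $\partial_\alpha q=-q^2$, $\partial_\alpha z=-qz$. For $x\ge1$, $w$ is constant. For $x=0$,
\[
|\partial_\pi w|=\frac{w(1-w)}{\pi(1-\pi)}\le C,\qquad |\partial_\alpha w|=w(1-w)\,|\partial_\alpha\ln\NB_0|\le\frac{\NB_0}{\pi}\big(\gamma|\ln\NB_0|+\gamma^2\big)\le C .
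\]

(iii) The first bound follows from (i) and \eqref{eq:mgf}. It gives $\sum_x(\partial_f\sqrt p)^2=\frac14\sum_xps^2\le C$. Integrating in $f$ and using Minkowski's inequality gives the second.

(iv) A mixed Poisson probability is at most the largest corresponding Poisson probability. Thus $\NB_0\,q=\NB(1;\mu)\le e^{-1}$ and $\NB_0\,q^2\le2\NB(2;\mu)\le4e^{-2}<1$. Under the negative binomial distribution, $(1+\alpha X)/(1+\alpha\mu)$ has mean $1$ and second moment $1+\alpha^2q$. We use $p^0w=(1-\pi)\NB$, the bound $w(1-w)^2\le4/27$, and the fact that the two terms of $\dot s^0$ in \eqref{eq:score} have opposite signs. This gives
\begin{align*}
\sum_xp^0\dot s^0&\le-(1-\pi)q(1-\NB_0\,q)\le-\tfrac58(1-\pi)q,\\
\sum_xp^0(\dot s^0)^2&\le(1-\pi)q\big(q+\alpha^2q^2+\tfrac4{27}\NB_0\,q^3\big)\le\tfrac54(1-\pi)q(1+\gamma).
\end{align*}
Therefore $\sum_xp^0(b+a\dot s^0)^2\le b^2+\frac54a(1-\pi)q(a+a\gamma-b)$. As $0<q<\gamma$, this is at most the larger of $b^2$ and the left-hand side of \eqref{eq:S}. \qed

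\medskip

The next lemma describes the excursions of the scale. Let $z_i=X_i/(1+\alpha\mu_i)$, $y_i=f_i-\omega$, and $N_j=|\{i\le n:y_i\ge j\ln2\}|$.

\begin{lemma}[Excursions]
\label{lem:exc}
Let $\omega\ge0$. Suppose that $X_i$ given $\F_{i-1}$ follows \eqref{eq:pmf} at $f_i$, with $1-\pi\ge1/C$ and $1/2\le g/g_\alpha\le3/2$. Suppose that $y_1=0$ and $y_{i+1}=by_i+as_i$, where $s_i$ is $\F_i$-measurable and $s_i\ge z_i-C$.
\begin{itemize}
\item[(i)] There is a constant $B_0>0$ such that the following holds for large $n$, with $\sigma_j=2^{j/a}(\ln n)^{B_0}/n$. With probability at least $1-1/n$, we have $N_j\ge(\ln n)^4/\sigma_j$ for all integers $j\ge0$ with $\sigma_j\le1$.
\item[(ii)] If also $s_i\le z_i$, then $\Prob[y_i\ge y]\le C(1+y^+)^\nu e^{-y/a}$ for all $i$ and all real $y$.
\end{itemize}
\end{lemma}

\noindent\textit{Proof of Lemma \ref{lem:exc}:}

(i) Since $s_i\ge-C$ and $0\le b<1$, we have $y_i\ge-C$. Hence $\mu_i\ge1/C$ and $y_{i+1}\ge az_i-C$. The median of a Poisson variable with mean $\lambda$ is at least $\lambda-\ln2$ \citep{Choi1994}. So for $t\ge0$, given $U$ with $\mu_iU\ge t(1+\alpha\mu_i)+1$, the event $z_i\ge t$ has probability at least $1/2$. Thus
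\[
\Prob[z_i\ge t|\F_{i-1}]\ge\frac{1-\pi}4\,\Prob[\Gamma_\gamma\ge t_*]\ge\frac{e^{-t_*}}{C(2+t_*)},\qquad t_*=t+\frac{\gamma(t+1)}{\mu_i},
\]
where the last bound comes from integrating the gamma density over $[t_*+1,t_*+2]$.

Let $y\ge0$. We apply this bound twice. First, $t_*\le C(1+t)$ always holds, so $y_{i+1}\ge\ln(2+y)$ has conditional probability at least $(2+y)^{-C}$. On that event, $\mu_{i+1}\ge2+y$. At time $i+1$, the choice $t=(y+C)/a$ then has $t_*\le y/a+C$. Together,
\[
\Prob[y_{i+2}\ge y|\F_{i-1}]\ge(2+y)^{-C}e^{-y/a}.
\]
By considering only the times $3,5,7,\dots$, we see that $N_j$ stochastically dominates a binomial variable with mean at least $(n/3)(2+j)^{-C}2^{-j/a}$. If $\sigma_j\le1$, then $j\le C\ln n$. For a sufficiently large $B_0$, the mean is therefore at least $2(\ln n)^4/\sigma_j$. By Chernoff's bound, the binomial variable falls below half of its mean with probability at most $\exp(-(\ln n)^4/4)$. A union bound over $j$ proves (i).

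(ii) We first show that, for all real $t$,
\begin{equation}
\label{eq:ztail}
\Prob[z_i\ge t|\F_{i-1}]\le C(1+t^+)^\nu e^{-t}.
\end{equation}
It suffices to treat $t>0$ and $X_i\sim\NB(\cdot;\mu)$. For $\alpha<1$, use \eqref{eq:mgf} with $\lambda=t/(1+t)$. For $\alpha\ge1$,
\[
\frac{\NB(x+1;\mu)}{\NB(x;\mu)}=\frac{x+\gamma}{x+1}\cdot\frac{\alpha\mu}{1+\alpha\mu}\le e^{-1/(1+\alpha\mu)},
\]
so the probability of $X_i\ge k$ is at most $e^{-k/(1+\alpha\mu)}$. This proves \eqref{eq:ztail}.

For $i\ge2$, we have $y_i/a\le z_{i-1}+W$, where $W=\sum_{k=1}^{i-2}b^kz_{i-1-k}\ge0$ is $\F_{i-2}$-measurable. By \eqref{eq:mgf}, $\E[e^{\lambda z_l}|\F_{l-1}]\le1+\frac32((1-\lambda)^{-\gamma}-1)\le1+C\lambda$ for $0\le\lambda\le b$. Hence $\E e^W\le\prod_{k\ge1}(1+Cb^k)\le C$. Apply \eqref{eq:ztail} to $z_{i-1}$ with $t=y/a-W$ and take expectations. The case $i=1$ is trivial. \qed

\medskip

Both upper bounds use the following calculation. Let $\beta_j=(\delta2^{-j})^\gamma$. Let $J$ be the largest integer $j\ge0$ with $\sigma_j\le\beta_j$, and let $J=0$ if there is none. For large $n$, we have $\sigma_J\le1$, $J\le C\ln n$, and
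\begin{equation}
\label{eq:balance}
\sqrt{\sigma_0}+\sum_{j=0}^J\big(\sqrt{\beta_j\sigma_j}+\sigma_j\big)+\beta_J\le r_n(\ln n)^C .
\end{equation}
Indeed, put $n_*=n/(\ln n)^{B_0}$. As functions of a real $j$, $\sigma_j$ increases, $\beta_j$ decreases, and they cross at the value $\tau_{n_*}$. If they cross at some $j\ge0$, then $\sigma_J\le\tau_{n_*}$ and $\beta_J\le2^\gamma\tau_{n_*}$. Otherwise $J=0$ and $\beta_0<\sigma_0=1/n_*$. The sequence $\beta_j\sigma_j$ is geometric, so its maximum over $0\le j\le J$ is at an endpoint, and $\beta_0\sigma_0\le1/n_*$. Every term in \eqref{eq:balance} is thus at most $C(n_*^{-1/2}+\tau_{n_*})\le Cr_n(\ln n)^{B_0}$.

\section{Proofs of the Bounds}
\label{app:proofs}

For two models $\xi$ and $\tilde\xi$, let $f_i$ and $\tilde f_i$ be their recursions run on the same data. Put
\[
H_i=H\big(p(\cdot|f_i),\tilde p(\cdot|\tilde f_i)\big),\qquad V_i=\prod_{l=1}^i\left(\frac{\tilde p(X_l|\tilde f_l)}{p(X_l|f_l)}\right)^{1/2},\qquad V_0=1.
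\]
All the probabilities are positive. Under $\xi$, the process $V_i^2$ is therefore a martingale, and
\begin{equation}
\label{eq:affinity}
\E[V_i|\F_{i-1}]=V_{i-1}(1-H_i^2/2).
\end{equation}

\medskip

\noindent\textit{Proof of Proposition \ref{prop:compare}:}

All expectations are under $\xi$. By Lemma \ref{lem:score}(i) and (ii),
\[
\Lambda(x,f):=\sup_{|f'-f|\le\eta}\big|\partial_f\tilde\phi(x,f')\big|\le|b+a\dot s^0(x,f)|+C\eta(1+z).
\]
Here we use that $z$ changes by at most a constant factor between $(f,\alpha)$ and $(f',\tilde\alpha)$. By Lemma \ref{lem:score}(i), (iii), and (iv),
\[
\Big(\sum_xp(x|f)\Lambda(x,f)^2\Big)^{1/2}\le\sqrt{1+3\eta}\,(\chi_0+C\eta)=:\chi .
\]
Fix $\eta$ so small that $\chi<1$.

Let $d_i=\tilde f_i-f_i$ and $A_i=\{|d_l|\le\eta\text{ for all }1\le l\le i\}$. Both are $\F_{i-1}$-measurable. On $A_i$, we have $|d_{i+1}|\le\Lambda(X_i,f_i)|d_i|+|e_i|$. Hence $\bar d_i=\|d_i\one_{A_{i-1}}\|_2$ satisfies $\bar d_{i+1}\le\chi\bar d_i+\|e_i\|_2$, with $\bar d_1=|\omega-\tilde\omega|$. Young's convolution inequality gives $\sum_{i\le n}\bar d_i^{\,2}\le\mathcal E/(1-\chi)^2$. By Markov's inequality, and by the triangle inequality with Lemma \ref{lem:score}(iii),
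\[
\Prob[A_n^c]\le\eta^{-2}\sum_{i\le n}\bar d_i^{\,2}\le C\mathcal E,\qquad \sum_{i\le n}\E[H_i^2\one_{A_i}]\le C\mathcal E .
\]

Let $T$ be the first $i\ge0$ at which $i=n$, $V_i>2$, or $|d_{i+1}|>\eta$. It is a bounded stopping time. For $1\le i\le T$, the event $A_i$ holds and $V_{i-1}\le2$. From $\E V_T^2=1$ and \eqref{eq:affinity},
\[
\E(V_T-1)^2=2(1-\E V_T)=\E\sum_{i\le T}V_{i-1}H_i^2\le C\mathcal E .
\]
So $\Prob[T<n]\le\Prob[A_n^c]+\Prob[V_T>2]\le C\mathcal E$, and
\[
\TV=\E(1-V_n^2)^+\le\Prob[T<n]+2\E|1-V_T|\le C(\mathcal E+\sqrt{\mathcal E}).
\]
Since $\TV\le1$, the claim follows. \qed

\medskip

\noindent\textit{Proof of Theorem \ref{thm:lower}:}

Condition \eqref{eq:S} is preserved when $\pi$ increases. Proposition \ref{prop:compare} therefore applies to the set $\Theta=\{(\alpha,\pi',b,a):\pi\le\pi'\le(1+\pi)/2\}$. We decrease $\eta$ if necessary so that it is at most the value given there. Let $\xi_1$ be the model of Section \ref{sec:example}, driven by its own score $s_1$.

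\emph{Step 1: the finite difference.} With $t=h\mu$, we claim that
\begin{equation}
\label{eq:D}
\sum_x\big((1+z)|D(x,t)|+|t\,\partial_tD(x,t)|\big)\le C\min\{1,t\}^K .
\end{equation}
For $t\ge1$, we bound each term of $D$ separately. As $jt\le\mu$, we have $\sum_xz\,\NB(x;jt)\le\gamma$. Also,
\[
\sum_x|t\,\partial_t\NB(x;jt)|=\sum_x\NB(x;jt)\frac{|x-jt|}{1+\alpha jt}\le2\gamma .
\]
For $t\le1$, let $\NB^{(k)}$ denote the $k$th derivative with respect to the mean. Then
\[
D(x,t)=(-t)^K\int_{[0,1]^K}\NB^{(K)}\big(x;t(v_1+\dots+v_K)\big)\,dv .
\]
The identity $\partial_\lambda\Poi(x;\lambda)=\Poi(x-1;\lambda)-\Poi(x;\lambda)$ gives, for $k\le K+1$ and $0\le t'\le K$,
\[
\sum_x(1+x)|\NB^{(k)}(x;t')|\le\int_0^\infty(2u)^k(1+k+t'u)g_\alpha(u)\,du\le C .
\]
Since $z\le x$, this proves \eqref{eq:D}.

\emph{Step 2: one observation.} Differentiating \eqref{eq:example} gives $p_1(s_1-s^0)=\zeta h^\gamma(t\,\partial_tD-Ds^0)$, where $|s^0|\le z+\gamma$. A comparison of the mixing measures shows $p^0\le2p_1$. Both scores are within $C$ of $z$, so $|s_1-s^0|\le C$. By \eqref{eq:D},
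\[
\sum_xp^0(s_1-s^0)^2+H^2(p^0,p_1)\le C\sum_xp_1|s_1-s^0|+\sum_x|p_1-p^0|\le C\zeta h^\gamma\min\{1,h\mu\}^K .
\]

\emph{Step 3: the whole sample.} Put $y_*=\ln(\delta/h)$, so that $h\mu_i=e^{y_i-y_*}$. Lemma \ref{lem:exc}(ii) applies under $\xi_0$ because $z-\gamma\le s^0\le z$. As $K\ge1/a+1$,
\[
\E_{\xi_0}\min\{1,h\mu_i\}^K=\int_{-\infty}^{y_*}Ke^{K(y-y_*)}\Prob_{\xi_0}[y_i\ge y]\,dy\le C(1+y_*^+)^\nu e^{-y_*/a}.
\]
Choose $h=\tau_n^\alpha/K$, which is at most $1/K$ since $\tau_n\le1$. The definition of $\tau_n$ gives $\delta/h=K(n\tau_n)^a$. Hence $y_*\le C\ln n$ and $nh^\gamma e^{-y_*/a}\le1$. By Proposition \ref{prop:compare} with $e_i=a(s_1-s^0)(X_i,f_i)$,
\begin{equation}
\label{eq:final}
\TV(\Prob^n_{\xi_0},\Prob^n_{\xi_1})^2\le C\zeta(\ln n)^\nu,\qquad \pi_1-\pi=\zeta K^{-\gamma}\tau_n .
\end{equation}
Take $\zeta=\zeta_0(\ln n)^{-\nu}$ with a small constant $\zeta_0=\zeta_0(\theta,\eta,\varepsilon)$. This gives the required model when $\tau_n\ge n^{-1/2}$.

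When $\tau_n<n^{-1/2}$, take instead $\psi_1=0$ and $\pi_1=\pi+\zeta_0n^{-1/2}$. Then $|p_1/p^0-1|\le C\zeta_0n^{-1/2}$. The same bound holds for $|s_1-s^0|$ because $\partial_\pi w$ is bounded. Thus $\mathcal E\le C\zeta_0^2$, and a small $\zeta_0$ again suffices.

Finally, the two risks of any estimator sum to at least $(\pi_1-\pi)(1-\TV)\ge(\pi_1-\pi)/2$. \qed

\medskip

\noindent\textit{Proof of Corollary \ref{cor}:}

For large $n$, take $\zeta=(\ln n)^{-\nu-1}$ in \eqref{eq:final}. Then $\sup|\psi_n|\to0$ and $\TV\to0$, which gives (i). The separation is as stated, and $\sqrt n(\pi_n-\pi)\to\infty$ because $a<\alpha$. The interval in (ii) thus contains $\pi_n$ with probability tending to zero under $\xi_0$, and hence under $\xi_n$. Under $\xi_0$, the interval in (iii) contains both $\pi$ and $\pi_n$ with probability at least $1-2\varepsilon-\TV$. \qed

\medskip

\noindent\textit{Proof of Theorem \ref{thm:upper}:}

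Take $\eta$ from Proposition \ref{prop:compare}. It suffices to treat large $n$, since $\ln3>1$ and $B$ can be increased.

\emph{Step 1: a finite set of models.} Let $\varphi$ be the density of $\ln U$ given $U>0$. It is proportional to $\varphi_\alpha(v)(1+\psi(e^v))$, where $\varphi_\alpha(v)=\gamma^\gamma\exp(\gamma v-\gamma e^v)/\Gamma(\gamma)$. The functions $\varphi_\alpha$, $\varphi_\alpha'$, and their derivatives in $\alpha$ are bounded in absolute value by $Ce^{-|v|/C}$.

Let $\ell$ be the integer part of a large constant multiple of $\ln n$. The Taylor coefficients of $v\mapsto\psi(e^v)$ at real points lie in $[-1,1]$ by Cauchy's inequalities. Record, to precision $n^{-4}$, the values of $\theta$ and $\omega$ and the first $\ell$ Taylor coefficients at each integer in $[-\ell,\ell]$. This partitions $\Theta\times[0,n]\times\Psi_\eta$ into at most $\exp(C(\ln n)^3)$ cells. Let $\mathcal N$ contain one model from each cell. Let $\hat\pi_n$ be the split probability of a model that maximizes the likelihood over $\mathcal N$.

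Let $\xi$ and $\tilde\xi$ share a cell. Expanding at the nearest integer shows that $\psi(e^v)-\tilde\psi(e^v)$ and its derivative are bounded by $C(n^{-4}+\ell2^{-\ell})\le Cn^{-4}$ on $[-\ell,\ell]$. They are bounded by $2$ everywhere. Together with the bounds on $\varphi_\alpha$, this shows that the normalizing constants differ by at most $Cn^{-4}$ and that $\|\varphi-\tilde\varphi\|_1+\|\varphi'-\tilde\varphi'\|_1\le Cn^{-4}$. The integral in \eqref{eq:pmf} equals $\int\Poi(x;e^v)\varphi(v-f)\,dv$. Hence, for every $f$,
\[
\sum_x\big(|p-\tilde p|+|\partial_fp-\partial_f\tilde p|\big)\le Cn^{-4}.
\]
We have $p(\tilde s-s)=\partial_f\tilde p-\partial_fp+(p-\tilde p)\tilde s$ and $|s|+|\tilde s|\le C(1+z)$. By the Cauchy--Schwarz inequality and Lemma \ref{lem:score}(iii),
\[
\sum_xp(\tilde s-s)^2\le\Big(\sum_xp\,\frac{|\tilde s-s|}{1+z}\Big)^{1/2}\Big(\sum_xp\,|\tilde s-s|^3(1+z)\Big)^{1/2}\le Cn^{-2}.
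\]
Moreover,
\[
e_i=(1-\tilde b)(\tilde\omega-\omega)+(\tilde b-b)y_i+(\tilde a-a)s+\tilde a(\tilde s-s),
\]
and $\|y_i\|_2\le C$ because the scores are bounded in $L^2$ and $b<1$. Thus $\mathcal E\le C/n$, and Proposition \ref{prop:compare} gives $\TV\le Cn^{-1/2}$. Since $\ln\tau_n=-(\omega+a\ln n)/(a+\alpha)$ and $\omega\le n$, the values of $r_n$ within a cell differ by at most a constant factor. The loss is bounded by one and $|\pi-\tilde\pi|\le n^{-4}$. It therefore suffices to prove the theorem for $\xi\in\mathcal N$.

\emph{Step 2: the fitted distributions.} Let $\xi\in\mathcal N$ be the true model. For each $\tilde\xi\in\mathcal N$, \eqref{eq:affinity} gives $\E[V_n\exp(\frac12\sum_iH_i^2)]\le1$. Apply Markov's inequality and a union bound. With probability at least $1-1/n$, every $\tilde\xi\in\mathcal N$ with $V_n\ge1$ satisfies
\[
\sum_{i\le n}H_i^2\le2\ln(n|\mathcal N|)\le(\ln n)^4 .
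\]
From now on, $\tilde\xi$ is the maximizer of the likelihood, for which $V_n\ge1$. Lemma \ref{lem:exc}(i) applies by Lemma \ref{lem:score}(i). With probability at least $1-2/n$, there is thus for each $0\le j\le J$ a time $i\le n$ with
\begin{equation}
\label{eq:times}
y_i\ge j\ln2\qquad\text{and}\qquad H_i^2\le\sigma_j .
\end{equation}
The rest of the argument is deterministic on this event.

\emph{Step 3: comparison at one time.} Let $m=\E U$. Then $m_0\le m\le3/2$, where $m_0=\min_\Theta(1-\pi)/2$. Define
\[
L(t)=\E e^{-tU/m},\qquad \Delta(t)=L(t)-L(2t),
\]
and define $\tilde m$, $\tilde L$, $\tilde\Delta$ likewise for $\tilde\xi$. Each of $L(t)-\pi$, $t|L'(t)|$, and $\Delta(t)$ is the integral of a nonnegative function against $(1-\pi)g$. Replacing $g$ by $g_\alpha$, whose Laplace transform is $(1+\alpha t)^{-\gamma}$, shows that
\begin{equation}
\label{eq:laplace}
L(t)-\pi,\quad t|L'(t)|,\quad \Delta(t)\quad\text{all lie in }[t^{-\gamma}/C,\ Ct^{-\gamma}]\quad\text{for }t\ge m_0/4 .
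\end{equation}
The same holds for $\tilde\xi$ with $\tilde\gamma$ in place of $\gamma$.

Fix a time $i$. Write $H=H_i$, and let $\lambda=me^{f_i}$ and $\tilde\lambda=\tilde me^{\tilde f_i}$ be the two conditional means. We claim that for $m_0/2\le t\le\lambda/2$,
\begin{equation}
\label{eq:three}
|\tilde L(t)-L(t)|\le CH,\qquad |\tilde\Delta(t)-\Delta(t)|\le C(Ht^{-\gamma/2}+H^2),\qquad \tilde L(t)-\tilde\pi\le C(t^{-\gamma}+H^2).
\end{equation}
The left-hand sides are at most one, so we may assume that $H$ is below a small constant. As $\lambda\ge m_0$, both conditional distributions have second moment at most $C(\lambda+\tilde\lambda)^2$. The Cauchy--Schwarz inequality gives $|\lambda-\tilde\lambda|\le CH(\lambda+\tilde\lambda)$. Hence $R=\tilde\lambda/\lambda$ satisfies $|R-1|\le CH\le1/2$.

For a function with values in $[0,1]$, the square roots of its expectations under the two distributions differ by at most $H$. This is the triangle inequality in $\ell^2$. We apply it to $(1-t/\lambda)^x$ and to $(1-t/\lambda)^x-(1-2t/\lambda)^x$. By the Poisson generating function,
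\[
\big|\tilde L(Rt)^{1/2}-L(t)^{1/2}\big|\le H,\qquad \big|\tilde\Delta(Rt)^{1/2}-\Delta(t)^{1/2}\big|\le H .
\]
Thus $|\tilde L(Rt)-L(t)|\le2H$ and $|\tilde\Delta(Rt)-\Delta(t)|\le2H\Delta(t)^{1/2}+H^2$. By \eqref{eq:laplace},
\[
t^{-\tilde\gamma}\le C\tilde\Delta(Rt)\le C(t^{-\gamma}+H^2),
\]
which gives the third claim. Again by \eqref{eq:laplace}, replacing $Rt$ by $t$ changes $\tilde L$ and $\tilde\Delta$ by at most $CHt^{-\tilde\gamma}\le CH(t^{-\gamma}+H^2)$. This gives the first two claims.

\emph{Step 4: summation over levels.} In this proof, let $t_j=m_02^{j-1}/\delta$, so that $t_j\ge m_0/2$ and $t_j^{-\gamma}\le C\beta_j$. At the time given by \eqref{eq:times}, we have $\lambda\ge2t_j$. Hence \eqref{eq:three} holds at $t_j$ with $H^2$ replaced by $\sigma_j$. Write
\[
\pi=L(t_0)-\sum_{j<J}\Delta(t_j)-(L(t_J)-\pi),
\]
and subtract the same identity for $\tilde\xi$. We obtain
\[
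|\hat\pi_n-\pi|\le C\Big(\sqrt{\sigma_0}+\sum_{j\le J}\big(\sqrt{\beta_j\sigma_j}+\sigma_j\big)+\beta_J\Big).
\]
The theorem follows from \eqref{eq:balance}, as the exceptional event contributes at most $2/n$. \qed

\medskip

\noindent\textit{Proof of Theorem \ref{thm:known}:}

For the lower bound, use the same pairs of conditional distributions as in the proof of Theorem \ref{thm:lower}, with $\pi=\pi_0$ and $\eta=1/6$. They now share one recursion, so $d_i=e_i=0$. The last paragraph of the proof of Proposition \ref{prop:compare} then gives $\TV^2\le C\sum_i\E H_i^2$ without \eqref{eq:S}. The proof of Theorem \ref{thm:lower} uses \eqref{eq:S} nowhere else.

For the upper bound, we may assume that $n$ is large, because $\check\pi_n\in[0,1]$. Truncation at zero can only reduce the error, so we ignore it. Both parts of Lemma \ref{lem:exc} apply, and $|I_j|=N_j$. Let $t_j$ be as in Section \ref{sec:known}, and put $\Delta_j=\E[e^{-t_jU}-e^{-2t_jU}]\le C\beta_j$. Then $\pi=\E e^{-t_0U}-\sum_{j\ge0}\Delta_j$. For $i\in I_j$, the variable
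\[
Y_{ij}=(1-t_j/\mu_i)^{X_i}-(1-2t_j/\mu_i)^{X_i}
\]
lies in $[0,1]$ and has conditional mean $\Delta_j$. Let $\hat\Delta_j$ be its average over $I_j$, with $\hat\Delta_j=0$ if $I_j$ is empty.

Let $j\le J$. The event $\{i\in I_j\}$ is $\F_{i-1}$-measurable, so $N_j(\hat\Delta_j-\Delta_j)$ is a sum of martingale differences. By Lemma \ref{lem:exc}(ii), its variance is at most $\Delta_j\E N_j\le(\ln n)^C\beta_j/\sigma_j$. By Lemma \ref{lem:exc}(i), $N_j\ge1/\sigma_j$ with probability at least $1-1/n$. Hence
\[
\E|\hat\Delta_j-\Delta_j|\le(\ln n)^C\sqrt{\beta_j\sigma_j}+1/n .
\]
In the same way, $\E|\hat L_0(t_0)-\E e^{-t_0U}|\le(\ln n)^C\sqrt{\sigma_0}+1/n$.

Let $j>J$, and let $k_i$ be the rank of $i$ in $I_j$. It is $\F_{i-1}$-measurable and at most $N_j$. Therefore
\[
\E\hat\Delta_j\le\E\sum_{i\in I_j}\frac{Y_{ij}}{k_i}=\Delta_j\,\E\sum_{i\in I_j}\frac1{k_i}\le\Delta_j(1+\ln n).
\]
These levels contribute at most $C\beta_J\ln n$ in total. The theorem follows from \eqref{eq:balance}. \qed

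\end{document}
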